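\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Exact Worst-Case Share of the Multilinear Minimax Value\\ in Approximate Nash Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a finite game with $T\ge2$ players and payoffs in $[0,1]$. Kalantari's minimax relaxation computes the largest expected payoff $\lambda^*$ that a lottery over pure profiles can give to all players at once. Its rounding to mixed strategies comes with a payoff guarantee, but with no bound on the gain from deviating. Let $\lambda_\eps$ be the largest expected payoff that an additive $\eps$-approximate Nash Equilibrium ($\eps$-NE) gives to all players. We determine the worst-case ratio $\lambda_\eps/\lambda^*$ for every $T\ge 2$ and every $\eps\in(0,1]$.

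$\bullet$ Every such game satisfies the following inequality, and examples show that the constant is best possible:
\[
\lambda_\eps\ \ge\ \gamma_T(\eps)\,\lambda^*,\qquad
\gamma_T(\eps)=\min_{s\in\{1,\dots,T\}}\frac{\eps^{T-s}}{s^{T-1}}.
\]

$\bullet$ Consequently $\eps$-NE have the same worst-case guarantee as unrestricted mixed strategies, namely $T^{1-T}\lambda^*$, if and only if $\eps\ge(1-1/T)^{T-1}$.

$\bullet$ In a bimatrix game, for $\eps\le1/2$ and any lottery, some $\eps$-NE gives each player at least $\eps$ times that player's payoff under the lottery.

$\bullet$ In an $m\times n$ bimatrix game, a $1/2$-NE giving both players at least $\lambda^*/2$ is computable in $O(mn)$ arithmetic operations. Neither constant can be improved while keeping the other, whatever the running time.

The existence results rest on a fixed point argument. An efficient algorithm is given only for two players and $\eps\ge1/2$.
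\end{abstract}

\section{Introduction}\label{sec1}

Let $T\ge2$ players have finite action sets $I_1,\dots,I_T$. An element $e$ of $I=I_1\times\dots\times I_T$ is called a \emph{cell}, and it pays $A_t(e)$ to player $t$. \emph{Throughout the article all payoffs lie in $[0,1]$.} Let $\Delta$ be the set of mixed strategy profiles $p=(p^1,\dots,p^T)$, and let $A_t[p]$ be the expected payoff of player $t$. Write $A_t[x,p^{-t}]$ for this payoff when $p^t$ is replaced by $x$, and set $v_t(p)=\max_xA_t[x,p^{-t}]$. The \emph{regret} of player $t$ is $v_t(p)-A_t[p]$. A profile is an \emph{$\eps$-NE} if every regret is at most $\eps$. Nash \cite{Nash} proved that a $0$-NE always exists. His theorem says nothing about how much the players earn there.

Kalantari \cite{Kal} bounded these earnings through the \emph{Trilinear Minimax Relaxation} (TMR) for two players and the \emph{Multilinear Minimax Relaxation} (MMR) for more. With $S_T$ the unit simplex in $\mathbb R^T$, set
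\[
\lambda^*=\min_{\alpha\in S_T}\max_{p\in\Delta}\sum_t\alpha_tA_t[p],\qquad
\lambda_*=\max_{p\in\Delta}\min_tA_t[p].
\]
For $w\in\mathbb R^I$ put $\widehat A_t[w]=\sum_eA_t(e)w_e$. A \emph{lottery} is a probability vector $Q\in\mathbb R^I$.

\begin{theorem}[\textnormal{Kalantari \cite{Kal}}]\label{thmK}
We have $\lambda^*=\max_Q\min_t\widehat A_t[Q]\ge\lambda_*$, where $Q$ ranges over lotteries. In an $m\times n$ bimatrix game, an optimal lottery $Q^*$ is computable in $O(mn)$ time, and it can be rounded to a profile paying both players at least $\lambda^*/2$. \qed
\end{theorem}

The identity is linear programming duality, and the running time uses Megiddo's algorithm \cite{Megiddo}. The rounded profiles are called approximate Nash Equilibria in \cite{Kal} because their payoffs compare well with those of exact equilibria. Their regret, however, can be arbitrarily close to $1$, even when $\lambda^*=\lambda_*$ (Example \ref{ex1}). This leads to the question of how much of $\lambda^*$ can be kept when the regret must also be small. Define
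\[
\lambda_\eps=\max\big\{\min_tA_t[p]:\ p\text{ is an $\eps$-NE}\big\},
\]
so that $\lambda_1=\lambda_*$. Our main result is that for all $T\ge2$ and $\eps\in(0,1]$,
\begin{equation}\label{main}
\inf\frac{\lambda_\eps}{\lambda^*}\ =\ \gamma_T(\eps):=\min_{s\in\{1,\dots,T\}}\frac{\eps^{T-s}}{s^{T-1}},
\end{equation}
where the infimum is over $T$-player games with payoffs in $[0,1]$ and $\lambda^*>0$. For instance,
\[
\gamma_2(\eps)=\min\{\eps,\tfrac12\},\qquad
\gamma_3(\eps)=\min\{\eps^2,\tfrac{\eps}{4},\tfrac19\}.
\]
Thus the bimatrix guarantee $\lambda^*/2$ is always compatible with regret $1/2$, and with no smaller constant. We show that regret $1/2$ can be had within the running time of Theorem \ref{thmK}.

The case $\eps=1$ of (\ref{main}) is essentially known. The value $\lambda_*$ is a team-maxmin value in the sense of von Stengel and Koller \cite{vSK}. Basilico, Celli, De Nittis and Gatti \cite{BCDG} showed that $T$ teammates with $n$ actions each lose a factor of at most $n^{T-1}$ by randomizing independently, and that a coordination game attains this factor. Since $Q^*$ needs at most $T$ cells, the worst ratio $\lambda_*/\lambda^*$ is $T^{1-T}$. In particular, the factor $1/T$ suggested in \cite[Section 5]{Kal} is not available for all nonnegative games when $T\ge3$. A simple bound for $\eps<1$ follows by forcing each player to put weight $\eps$ on a maximin profile and taking an equilibrium of the resulting perturbed game, as in Selten \cite{Selten}. This gives $\lambda_\eps\ge(\eps/T)^{T-1}\lambda^*$. For fixed $\eps<1$ it falls short of (\ref{main}) by a factor exponential in $T$.

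The closest earlier work on the payoffs of approximate equilibria is that of Czumaj, Fasoulakis and Jurdzi\'nski. In \cite{CFJ15} they show that every bimatrix game has an $\eps$-NE whose \emph{total} payoff is at least $(1-\sqrt{1-\eps})^2$ times the optimum, and that $2\sqrt\eps-\eps$ is the exact factor for $\eps\ge1/2$. A bound on the total promises nothing to an individual player. In \cite{CFJ16} they give algorithms for bimatrix games that address the smaller of the two payoffs, measured against the best exact equilibrium. That benchmark is at most $\lambda^*$, and it can be zero when $\lambda^*>0$. Austrin, Braverman and Chlamt\'a\v c \cite{ABC} compute a $1/2$-NE whose total payoff matches that of the best exact equilibrium. The basic linear-time construction of a $1/2$-NE is due to Daskalakis, Mehta and Papadimitriou \cite{DMP}, and we use it as a subroutine. Smaller regret is achievable in polynomial time when no payoff is promised, see e.g.\ \cite{TS}. We know of no earlier determination of the ratio in (\ref{main}) for any $\eps\in(0,1)$.

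Section \ref{sec2} describes how to correct a given profile into an $\eps$-NE. Section \ref{sec3} proves the bimatrix bound, in a stronger form that applies to every lottery. Section \ref{sec4} gives the linear-time algorithm. Section \ref{sec5} proves (\ref{main}) for any number of players. The final remarks list what is left open.

\section{Correcting a Profile into an Approximate Nash Equilibrium}\label{sec2}

Fix $\eps\in(0,1]$ and $h\in\Delta$. A pair $(p,\mu)\in\Delta\times[\eps,1]^T$ is a \emph{correction} of $h$ if, for each player $t$, there is a best response $\xi^t$ to $p^{-t}$ such that
\begin{equation}\label{corr}
p^t=\mu_th^t+(1-\mu_t)\xi^t,\qquad
\mu_t=\frac{\eps}{\max\{\eps,\ v_t(p)-A_t[h^t,p^{-t}]\}}.
\end{equation}

\subsection{A Game Theoretic Interpretation}

One may regard $h$ as a recommendation made by the Meta-Player of \cite{Kal}. Each player follows it with the largest probability that a regret of $\eps$ permits, and plays a best response otherwise. The next lemma shows that a player who often ignores the recommendation must be earning a good payoff, and so has little need of help from the others.

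\begin{lemma}\label{lemcorr}
Let $(p,\mu)$ be a correction of $h$, and let $\pi=\mu_1\cdots\mu_T$. Then $p$ is an $\eps$-NE, and for each $t$:

(a) $A_t[p]\ge(\pi/\mu_t)A_t[h]\ge\pi A_t[h]$.

(b) $\mu_t(\eps+A_t[p])\ge\eps+\pi A_t[h]$.

(c) If $\mu_t<1$, then $\mu_t\ge\eps+\pi A_t[h]$.
\end{lemma}

\begin{proof}
Put $a=A_t[h^t,p^{-t}]$ and $v=v_t(p)$. Payoffs are nonnegative, so $a\ge(\pi/\mu_t)A_t[h]$. Since $A_t[p]=\mu_ta+(1-\mu_t)v\ge a$, we get (a). The regret is $\mu_t(v-a)\le\eps$. If $\mu_t=1$, then (b) follows from (a). If $\mu_t<1$, the regret equals $\eps$, so
\[
\mu_t(\eps+A_t[p])=\mu_tv=\eps+\mu_ta\ge\eps+\pi A_t[h].
\]
This gives (b), and also (c) because $v\le1$.
\end{proof}

\subsection{Recommendations That Depend on the Correction}

The recommendation should favor the players who need help, and which players these are depends on the correction. We therefore find the two together.

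\begin{lemma}\label{lemfix}
Let $K$ be a nonempty compact convex subset of a Euclidean space, and let $h:K\to\Delta$ be continuous. Let $F$ assign a nonempty convex subset of $K$ to each $(p,\mu)\in\Delta\times[\eps,1]^T$, and suppose $F$ has closed graph. Then there are $z\in K$ and a correction $(p,\mu)$ of $h(z)$ with $z\in F(p,\mu)$. In particular, every profile has a correction.
\end{lemma}

\begin{proof}
Given $(z,\xi,\mu)\in K\times\Delta\times[\eps,1]^T$, define $p$ by the first equation of (\ref{corr}), with $h=h(z)$. Map $(z,\xi,\mu)$ to the set of $(z',\xi',\mu')$ such that $z'\in F(p,\mu)$, each component of $\xi'$ is a best response to $p$, and $\mu'_t$ is the right-hand side of the second equation of (\ref{corr}). As payoffs lie in $[0,1]$, we have $\mu'_t\in[\eps,1]$. This correspondence has nonempty convex values and closed graph, so it has a fixed point by Kakutani's theorem \cite{Kakutani}. For the last claim let $K$ be a point.
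\end{proof}

\section{A Tight Bound for Bimatrix Games}\label{sec3}

In this section and the next, $T=2$. Row and Column have $m\times n$ payoff matrices $R=A_1$ and $C=A_2$. We identify a pure action with the mixed strategy concentrated on it.

\begin{theorem}\label{thm2}{\bf (Bimatrix Trade-Off)}
Let $R$ and $C$ have entries in $[0,1]$.

(I) For every lottery $Q$ and every $\eps\in(0,1/2]$ there is an $\eps$-NE $p$ with
\[
R[p]\ge\eps\widehat R[Q],\qquad C[p]\ge\eps\widehat C[Q].
\]

(II) For every $\eps\in(0,1]$ we have $\lambda_\eps\ge\min\{\eps,1/2\}\lambda^*$. No larger constant is valid for all such games.
\end{theorem}

Before the proof we simplify $Q$, without decreasing $U=\widehat R[Q]$ or $V=\widehat C[Q]$. While three cells have positive mass, shift mass among them, keeping their total mass and $U$ fixed and not decreasing $V$, until one of them has none. If one of the remaining cells is at least as good as the other for both players, move all mass to it. This takes $O(mn)$ operations. It leaves cells $e_1=(i_1,j_1)$ and $e_2=(i_2,j_2)$, possibly equal, with masses $q_1+q_2=1$ and payoffs $(r_1,c_1)$ and $(r_2,c_2)$, such that the new $U$ and $V$ satisfy
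\begin{equation}\label{two}
U=q_1r_1+q_2r_2\le r_1,\qquad V=q_1c_1+q_2c_2\le c_2,\qquad q_1\le\tfrac12.
\end{equation}
The last inequality is arranged by exchanging the two players, and the two cells, if necessary. Define
\[
\beta_R=\frac{1+U}2,\quad \beta_C=\frac{1+V}2,\qquad
\Phi[p]=C[p]+V\cdot R[p],\quad \Psi[p]=R[p]+U\cdot C[p].
\]
Note that $U\le\beta_R\le1$ and $V\le\beta_C\le1$. Call a cell with payoffs $(r,c)$ an \emph{anchor} if
\begin{equation}\label{anchor}
r\ge U\quad\text{and}\quad c\ge V\max\{\tfrac12,\,1-r\},
\end{equation}
or if the same holds with the players exchanged. Finally, let
\[
\bar x=\tfrac12i_1+\tfrac12i_2,\qquad \bar y=q_1j_1+q_2j_2.
\]
This is the rounding of \cite{BCDG}, which we use in place of the square-root solution of \cite{Kal}.

\begin{lemma}\label{lemstruct}
If neither $e_1$ nor $e_2$ is an anchor, then $U,V>0$ and
\[
R[\bar x,\bar y]\ge U/2,\qquad C[\bar x,\bar y]\ge V/2,\qquad
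\Phi[i_2,\bar y]\ge V\beta_R,\qquad \Psi[\bar x,j_1]\ge U\beta_C.
\]
\end{lemma}

\begin{proof}
If $V=0$ then $e_1$ is an anchor, and if $U=0$ or $q_1=0$ then $e_2$ is an anchor. Hence $U,V,q_1>0$. The first two inequalities follow by expanding and dropping the cross terms. Write $\Phi_k$ and $\Psi_k$ for the values at $e_k$, so that
\begin{equation}\label{avg}
q_1\Phi_1+q_2\Phi_2=2V\beta_R,\qquad q_1\Psi_1+q_2\Psi_2=2U\beta_C.
\end{equation}
We claim that
\begin{equation}\label{imp}
\Phi_1>2V\beta_R\quad\Longrightarrow\quad c_1<V/2,\quad U<1/2,\quad q_1<1/2.
\end{equation}
The hypothesis says $c_1>V(1+U-r_1)$. In particular $c_1>V(1-r_1)$. Since $e_1$ is not an anchor, $c_1<V/2$, and therefore $r_1>U+1/2$. It follows that $U<1/2$, that $r_1>2U$, and that $q_1\le U/r_1<1/2$. This proves (\ref{imp}).

By the same argument with the players exchanged, $\Psi_2>2U\beta_C$ would imply $q_2<1/2$, contrary to (\ref{two}). So $\Psi_2\le2U\beta_C$, and (\ref{avg}) gives $\Psi_1\ge2U\beta_C$. Thus $\Psi[\bar x,j_1]\ge\Psi_1/2\ge U\beta_C$.

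Next, $\Phi[i_2,\bar y]\ge q_2\Phi_2=2V\beta_R-q_1\Phi_1$, so it remains to show $q_1\Phi_1\le V\beta_R$. If $\Phi_1\le2V\beta_R$, this follows from $q_1\le1/2$. Otherwise (\ref{imp}) gives
$q_1\Phi_1=q_1c_1+Vq_1r_1\le V/4+VU\le V\beta_R$.
\end{proof}

\begin{figure}[htb]
\centering
\begin{tikzpicture}[scale=3]
\draw[gray,dotted] (0,0) rectangle (1,1);
\draw[very thick] (0,0)--(.35,0)--(.35,.5);
\draw[very thick,dashed] (.35,.5)--(1,.5)--(1,1);
\filldraw (0,0) circle (.5pt) node[left] {$(i_2,j_2)$};
\filldraw (.35,0) circle (.5pt) node[below] {$(i_2,\bar y)$};
\filldraw (.35,.5) circle (.5pt) node[above] {$(\bar x,\bar y)$};
\filldraw (1,.5) circle (.5pt) node[right] {$(\bar x,j_1)$};
\filldraw (1,1) circle (.5pt) node[right] {$(i_1,j_1)$};
\end{tikzpicture}
\caption{The recommendations used when there is no anchor. On the solid part $\Phi\ge V\beta_R$, and on the dashed part $\Psi\ge U\beta_C$.}\label{fig1}
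\end{figure}

\begin{proof}[Proof of Theorem \ref{thm2}]
(I): Suppose first that $e_1$ or $e_2$ is an anchor. By symmetry assume that it satisfies (\ref{anchor}), and let $(p,\mu)$ be a correction of it. Lemma \ref{lemcorr}(a) gives $R[p]\ge\mu_2r\ge\eps U$ and $C[p]\ge\mu_1c$.

Assume for a contradiction that $C[p]<\eps V$. Put $\sigma=c/V$ and $\nu=\mu_1\sigma/\eps$. Then $0<\nu<1$, $\sigma\ge1/2$ and $r\ge1-\sigma$. Lemma \ref{lemcorr}(b) for Column gives $\mu_2(1+V)>1+\mu_2\nu V$, so
\[
\mu_2>\frac1{1+V(1-\nu)}\ge\frac1{2-\nu}\ge\nu.
\]
Since $\sigma\ge\eps$ and $\nu<1$, we have $\mu_1<1$. Lemma \ref{lemcorr}(c) for Row, divided by $\mu_1$, now gives
\[
1\ge\frac{\eps}{\mu_1}+\mu_2r\ge\frac\sigma\nu+\nu(1-\sigma)\ge\frac12\Big(\frac1\nu+\nu\Big)>1,
\]
a contradiction.

Now suppose neither cell is an anchor. Let $h(z)$, $z\in[0,1]$, traverse the polygonal path
\[
(i_2,j_2)\to(i_2,\bar y)\to(\bar x,\bar y)\to(\bar x,j_1)\to(i_1,j_1)
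\]
of Figure \ref{fig1}. Only one player moves on each segment, so $\Phi$ and $\Psi$ are affine there. By Lemma \ref{lemstruct} and the inequality $c_2\ge V$, we have $\Phi\ge V\beta_R$ at the first three vertices, and hence on the first two segments. Likewise $\Psi\ge U\beta_C$ on the last two segments.

Put $D(p)=C[p]/V-R[p]/U$. Apply Lemma \ref{lemfix} with $F(p,\mu)$ the set of maximizers of $z'D(p)$ over $z'\in[0,1]$. We obtain $z$ and a correction $(p,\mu)$ of $h=h(z)$. If $D(p)>0$, then $h=e_1$, so $R[p]\ge\mu_2r_1\ge\eps U$ and hence $C[p]>\eps V$. The case $D(p)<0$ is symmetric.

It remains to exclude $R[p]/U=C[p]/V<\eps$. The two halves of the path are treated alike, so assume $\Phi[h]\ge V\beta_R\ge\eps V(1+U)$. Put
\[
a=\frac{\pi R[h]}{\eps U},\qquad b=\frac{\pi C[h]}{\eps V}.
\]
By Lemma \ref{lemcorr}(a), $a,b\in[0,1)$. The bound on $\Phi[h]$ gives $b+Ua\ge\pi(1+U)$. Lemma \ref{lemcorr}(b) gives $\mu_1(1+U)>1+Ua$ and $\mu_2(1+V)>1+Vb$. Therefore
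\[
(b+Ua)(1+V)\ge\pi(1+U)(1+V)>(1+Ua)(1+Vb).
\]
This rearranges to $(1-b)(1-UVa)<0$, which is impossible.

(II): For the inequality, apply (I) to $Q^*$ with $\min\{\eps,1/2\}$ in place of $\eps$. Examples \ref{ex1} and \ref{ex2} below show that the constant can exceed neither $\eps$ nor $1/2$.
\end{proof}

\begin{example}\label{ex1}
For $\delta\in(0,1]$ let
$R=\begin{bmatrix}1&1\\0&0\end{bmatrix}$ and
$C=\begin{bmatrix}0&0\\0&\delta\end{bmatrix}$.
Here $\lambda^*=\lambda_*=\delta/(1+\delta)$. Row's regret at $(x,y)$ is $x_2$. A profile paying both players at least $\lambda^*$ has $x_2=1/(1+\delta)$, so its regret tends to $1$ as $\delta\to0$. In an $\eps$-NE we have $x_2\le\eps$, and so $\lambda_\eps\le\eps\delta=(1+\delta)\eps\lambda^*$.
\end{example}

\begin{example}\label{ex2}
Let
$R=\begin{bmatrix}1&0\\0&0\end{bmatrix}$ and
$C=\begin{bmatrix}0&0\\0&1\end{bmatrix}$.
Then $\lambda^*=1/2$, whereas $R[p]C[p]=x_1x_2y_1y_2\le1/16$ for every $p=(x,y)$. Thus $\lambda_\eps\le\lambda^*/2$ for every $\eps$.
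\end{example}

\begin{remark}
Since $Q$ is arbitrary, Theorem \ref{thm2}(I) applies to the optimal lottery for each scaling of $R$ and $C$ considered in \cite[Section 4.1]{Kal}. The regret is still measured in the unscaled game.
\end{remark}

\section{Computing the Optimal Guarantee in Linear Time}\label{sec4}

At $\eps=1/2$ the fixed point can be replaced by a constant number of best responses.

\begin{theorem}\label{thmalg}
Given $m\times n$ matrices $R,C$ with entries in $[0,1]$ and a lottery $Q$, one can compute in $O(mn)$ arithmetic operations a $1/2$-NE $p$ with $R[p]\ge\widehat R[Q]/2$ and $C[p]\ge\widehat C[Q]/2$. In particular, a $1/2$-NE paying both players at least $\lambda^*/2$ is computable from $R$ and $C$ in $O(mn)$ operations.
\end{theorem}

We keep the notation of Section \ref{sec3}. Call a profile a \emph{solution} if it is a $1/2$-NE paying Row at least $U/2$ and Column at least $V/2$. Put $v_R(y)=\max_iR[i,y]$ and $v_C(x)=\max_jC[x,j]$. Call Column's strategy $y$ \emph{safe} if $v_R(y)\le\beta_R$, and Row's strategy $x$ \emph{safe} if $v_C(x)\le\beta_C$. Each player's safe strategies form a convex set. Since $\beta_R-U/2=\beta_C-V/2=1/2$, a pair of safe strategies with the required payoffs is a solution.

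The construction of \cite{DMP} provides the following test. Suppose $v_R(y)\ge U$. Let $i$ be a pure best response to $y$, and let $j$ be a pure best response to $i$. Then $(i,\frac12y+\frac12j)$ is a $1/2$-NE: Row responds optimally to half of Column's mixture, and Column responds optimally with probability at least $1/2$. Row earns at least $U/2$ and Column at least $v_C(i)/2$. So either this profile is a solution, and we stop, or $v_C(i)<V$. We run this test, or its mirror image, whenever we take such a best response below. We may therefore assume:
\begin{quote}
$(*)$ The pure best response chosen against a strategy $y$ with $v_R(y)\ge U$, or against a strategy $x$ with $v_C(x)\ge V$, is safe.
\end{quote}

\begin{lemma}\label{lemrepair}
Given $(x,y)$ with $v_R(y)>\beta_R$, $v_C(x)\ge V$ and $\Phi[x,y]\ge V\beta_R$, a solution is computable in $O(mn)$ operations. The same holds if $v_C(x)>\beta_C$, $v_R(y)\ge U$ and $\Psi[x,y]\ge U\beta_C$.
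\end{lemma}

\begin{proof}
By symmetry it suffices to prove the first statement. We first make $x$ safe. If it is not, let $i$ be a pure best response to $y$. It is safe by $(*)$, and $\Phi[i,y]\ge Vv_R(y)\ge V\beta_R$. Replace $x$ by the first safe point of the segment from $x$ to $i$. At that point $v_C=\beta_C\ge V$, so all three hypotheses still hold.

Let $j$ be a pure best response to $x$. It is safe by $(*)$, and $\Phi[x,j]\ge C[x,j]\ge V\ge V\beta_R$. Let $y'$ be the first safe point of the segment from $y$ to $j$. Then $v_R(y')=\beta_R$ and $\Phi[x,y']\ge V\beta_R$. Let $i'$ be a pure best response to $y'$. It is safe by $(*)$, and $\Phi[i',y']\ge V\cdot R[i',y']=V\beta_R$.

Consequently, along the path
\[
(i',y')\to(x,y')\to(x,j)
\]
both strategies are safe and $\Phi\ge V\beta_R$. If Row earns at least $U/2$ at $(x,j)$, then $(x,j)$ is a solution. Otherwise, since Row earns $\beta_R\ge U/2$ at the start, there is a point $p$ of the path with $R[p]=U/2$. There $C[p]\ge V\beta_R-VU/2=V/2$, so $p$ is a solution.

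Finding the first safe point of a segment amounts to solving $m$ or $n$ linear inequalities in one variable. Finding $p$ amounts to solving one linear equation. Each best response costs $O(mn)$ operations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmalg}]
Reduce $Q$ to the form (\ref{two}). Suppose neither cell is an anchor, so that Lemma \ref{lemstruct} applies. If $\bar x$ and $\bar y$ are both safe, then $(\bar x,\bar y)$ is a solution. If $\bar y$ is not safe, apply Lemma \ref{lemrepair} to $(i_2,\bar y)$, noting that $v_C(i_2)\ge c_2\ge V$. If $\bar x$ is not safe, apply it to $(\bar x,j_1)$, noting that $v_R(j_1)\ge r_1\ge U$.

Otherwise let $(i,j)$ be an anchor, and by symmetry assume (\ref{anchor}). Then $v_R(j)\ge r\ge U$ and $\Psi[i,j]\ge U\ge U\beta_C$. If $i$ is not safe, Lemma \ref{lemrepair} applies to $(i,j)$. If $i$ is safe, let $i'$ be a pure best response to $j$, which is safe by $(*)$, and set
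\[
\tau=\frac1{2\max\{1/2,\,1-r\}},\qquad x=\tau i+(1-\tau)i'.
\]
At $(x,j)$, Row earns at least $r\ge U$ and has regret at most $\tau(1-r)\le1/2$. Column earns at least $\tau c\ge V/2$, and has regret at most $1/2$ because $x$ is safe. Thus $(x,j)$ is a solution.

The last claim of the theorem follows by taking the lottery $Q^*$ of Theorem \ref{thmK}.
\end{proof}

\begin{remark}
Both constants in Theorem \ref{thmalg} are optimal. For $\eps<1/2$ and small $\delta$, the game of Example \ref{ex1} has no $\eps$-NE paying both players at least $\lambda^*/2$. The game of Example \ref{ex2} has no profile at all paying both players more than $\lambda^*/2$.
\end{remark}

\section{A Tight Bound for Any Number of Players}\label{sec5}

\begin{theorem}\label{thmT}{\bf (Multilinear Trade-Off)}
Let $T\ge2$ and $\eps\in(0,1]$.

(I) Every $T$-player game with payoffs in $[0,1]$ satisfies $\lambda_\eps\ge\gamma_T(\eps)\lambda^*$.

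(II) For each $s\in\{1,\dots,T\}$ and $\delta\in(0,1]$ there is a $T$-player game, with $s+1$ actions per player and payoffs in $\{0,\delta,1\}$, such that $\lambda^*\ge\delta/(s+\delta)$ and
\[
\lambda_\eps\le\Big(1+\frac\delta s\Big)\frac{\eps^{T-s}}{s^{T-1}}\,\lambda^*.
\]
Together with (I), this proves (\ref{main}).

(III) Put $\eps_s=(1-1/s)^{T-1}$ for $1\le s\le T$, and $\eps_{T+1}=1$. If $\eps_s\le\eps\le\eps_{s+1}$, then $\gamma_T(\eps)=\eps^{T-s}s^{1-T}$. Moreover, $\gamma_T(\eps)=T^{1-T}$ if and only if $\eps\ge(1-1/T)^{T-1}$.
\end{theorem}

In the proof of (I), the recommendation is the $T$-th root solution of \cite{Kal}, applied to a linear program whose right-hand side depends on $\mu$. If $s$ payoff constraints are tight, an optimal vertex uses at most $s$ cells, and rounding it costs a factor $s^{T-1}$. The corresponding $s$ players follow the recommendation with probability close to $1$, and the others with probability at least $\eps$. This accounts for $\gamma_T(\eps)$ up to a small error, which a suitable objective function removes. We first show that an optimal vertex can be chosen continuously. Write $|w|=\sum_ew_e$.

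\begin{lemma}\label{lemLP}
Let $L$ be a linear function on $\mathbb R^I$ with positive coefficients. Let $b_1,\dots,b_T\ge0$, and suppose $w^0\ge0$ satisfies $\widehat A_t[w^0]\ge b_t$ for all $t$. For $\mu\in[\eps,1]^T$ consider
\[
{\rm LP}(\mu):\qquad\min\big\{L(w):\ \eps+\widehat A_t[w]\ge\mu_t(\eps+b_t)\ \ (t=1,\dots,T),\quad w\ge0\big\}.
\]
Then $w^0$ is feasible, and there is an optimal solution $w(\mu)$ that depends continuously on $\mu$ and has no more positive entries than tight payoff constraints.
\end{lemma}

\begin{proof}
Feasibility of $w^0$ follows from $\mu_t\le1$. Order the cells, and let $w(\mu)$ be the feasible point for which $(L(w),w)$ is lexicographically smallest. It exists, and it lies in the compact set $\{w\ge0:L(w)\le L(w^0)\}$.

Write all constraints, including $w\ge0$, in the form $Bw\ge f(\mu)$. Let $w$ be feasible, with set of tight constraints $J$. Then $w=w(\mu)$ if and only if $(L(d),d)$ is lexicographically positive for every $d\ne0$ with $B_Jd\ge0$. This condition depends only on $J$, and it remains true when $J$ is enlarged.

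Suppose $\mu^{(k)}\to\mu$ and $w(\mu^{(k)})\to w$. Along a subsequence the set of tight constraints is a fixed $J$. The limit $w$ is feasible for ${\rm LP}(\mu)$ and is tight on $J$, so $w=w(\mu)$. With compactness, this proves continuity.

If $w(\mu)$ had more positive entries than tight payoff constraints, some $d\ne0$ supported on these entries would satisfy $B_Jd=0$, where $J$ is the tight set of $w(\mu)$. Both $(L(d),d)$ and its negative would then be lexicographically positive, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmT}]
(III): Let $\phi(s)=\eps^{T-s}s^{1-T}$. For $2\le s\le T$ we have $\phi(s)/\phi(s-1)=\eps_s/\eps$, and $\eps_s$ increases with $s$. Both claims follow.

(II): We add players with a dominant action to the coordination game of \cite{BCDG}. Every player has actions $0,1,\dots,s$. A player $t\le s$ receives $\delta$ if all $T$ players choose action $t$, and $0$ otherwise. A player $t>s$ receives $1$ for choosing action $0$, and $0$ for any other action.

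Put mass $1/(s+\delta)$ on each cell $(t,\dots,t)$ with $1\le t\le s$, and mass $\delta/(s+\delta)$ on $(0,\dots,0)$. This lottery shows that $\lambda^*\ge\delta/(s+\delta)$. In an $\eps$-NE $p$, each player $\ell>s$ puts total probability at most $\eps$ on the actions $1,\dots,s$. By the inequality of arithmetic and geometric means,
\[
\prod_{t=1}^sA_t[p]=\delta^s\prod_{\ell=1}^T\prod_{t=1}^sp^\ell_t
\le\delta^s\Big(\frac1s\Big)^{s^2}\Big(\frac\eps s\Big)^{s(T-s)}.
\]
Hence $\lambda_\eps\le\delta\eps^{T-s}s^{-T}\le(1+\delta/s)\,\phi(s)\lambda^*$.

(I): The case $T=2$ is Theorem \ref{thm2}, so let $T\ge3$. By (III), $\gamma_T$ is constant on $[\eps_T,1]$, and $\eps_T\le1/2$. Since $\lambda_\eps$ is nondecreasing in $\eps$, we may assume $\eps\le1/2$. Put
\[
\gamma=\gamma_T(\eps),\qquad b=\gamma\lambda^*,\qquad
\chi=\frac\gamma\eps,\qquad g=\frac b{\eps+b}.
\]
The term $s=T-1$ in the definition of $\gamma$ gives $\chi\le(T-1)^{1-T}\le(T-1)^{-2}$. Therefore
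\begin{equation}\label{small}
g\le\chi\le\tfrac14,\qquad (T-1)\chi\le\tfrac12,\qquad T\chi\le\tfrac34.
\end{equation}
Apply Lemma \ref{lemLP} with all $b_t=b$, with $w^0=\gamma Q^*$, and with
\[
L(w)=\frac{|w|}\gamma-\frac1{\eps+b}\sum_{t=1}^T\widehat A_t[w].
\]
The coefficients of $L$ are at least $(1-T\chi)/\gamma>0$. Comparison with $w^0$ gives
\begin{equation}\label{opt}
L(w(\mu))\le1-Tg\qquad\text{for every }\mu.
\end{equation}

\emph{The fixed point.} Let $K$ be the set of lotteries, and let $h(z)$ be the profile of marginals of $z\in K$. Set
\[
\rho(\mu)=\sum_ew_e(\mu)^{1/T},\qquad
F(p,\mu)=\{z\in K:\ \rho(\mu)z_e=w_e(\mu)^{1/T}\text{ for all }e\}.
\]
This set is a single point if $w(\mu)\ne0$, and all of $K$ otherwise. The graph of $F$ is closed because $w(\mu)$ is continuous. Lemma \ref{lemfix} provides $z$ and a correction $(p,\mu)$ of $h=h(z)$ with $z\in F(p,\mu)$. Write $w=w(\mu)$, $\rho=\rho(\mu)$ and $\pi=\mu_1\cdots\mu_T$. It suffices to prove
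\begin{equation}\label{goal}
\pi A_t[h]\ge\widehat A_t[w]\qquad\text{for all }t.
\end{equation}
Indeed, Lemma \ref{lemcorr}(b) and the feasibility of $w$ then give
\[
\mu_t(\eps+A_t[p])\ge\eps+\widehat A_t[w]\ge\mu_t(\eps+b),
\]
so the $\eps$-NE $p$ pays every player at least $b$.

If $w=0$, then (\ref{goal}) is trivial. Otherwise $h$ gives each cell $e$ probability at least $z_e^T=w_e/\rho^T$. Hence
\begin{equation}\label{theta}
\pi A_t[h]\ge\theta\widehat A_t[w]\quad\text{for all }t,\qquad\text{where }\theta=\pi/\rho^T>0.
\end{equation}
We show that $\theta\ge1$.

\emph{An upper bound on the mass of $w$.} Let $S$ be the set of players whose constraint is tight at $w$. Put $s=|S|$ and $k=T-s$, and define
\[
\omega=\frac{|w|}\gamma,\qquad \Gamma=\sum_{t\in S}(1-\mu_t),\qquad
Y=\frac1\eps\sum_{t\notin S}\widehat A_t[w].
\]
The vector $w$ has at most $s$ positive entries, so $s\ge1$. By H\"older's inequality and the definition of $\gamma$,
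\begin{equation}\label{holder}
\rho^T\le s^{T-1}|w|=s^{T-1}\gamma\,\omega\le\eps^k\omega.
\end{equation}
For $t\in S$, tightness says $\widehat A_t[w]/(\eps+b)=g-(1-\mu_t)$. The left side is nonnegative, so $\Gamma\le sg\le3/4$. Since $1/(\eps+b)=(1-g)/\eps$, we also get $L(w)=\omega-sg+\Gamma-(1-g)Y$. Thus (\ref{opt}) becomes
\begin{equation}\label{upper}
\omega\le1-\Gamma-kg+(1-g)Y.
\end{equation}
Payoffs are at most $1$ and $k\le T-1$, so $Y\le k\chi\omega\le\omega/2$ by (\ref{small}). Then (\ref{upper}) gives $\omega\le1+\omega/2$. Therefore
\begin{equation}\label{crude}
\omega\le2,\qquad Y\le2k\chi,\qquad |w|\le2\chi\eps\le\tfrac14.
\end{equation}

\emph{A lower bound on the mass of $w$.} Suppose $\theta<1$. Every $t\notin S$ satisfies $\mu_t\ge\eps+\theta\widehat A_t[w]$. When $\mu_t<1$, this follows from Lemma \ref{lemcorr}(c) and (\ref{theta}). When $\mu_t=1$, it holds because $\eps+|w|\le1$. Multiplying these inequalities, and using $\prod_{t\in S}\mu_t\ge1-\Gamma$, we obtain
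\[
\pi\ge(1-\Gamma)\,\eps^k(1+\theta Y).
\]
On the other hand, $\pi=\theta\rho^T\le\theta\eps^k\omega$ by (\ref{holder}). Hence
\begin{equation}\label{lower}
\omega\ge(1-\Gamma)\Big(\frac1\theta+Y\Big)>(1-\Gamma)(1+Y).
\end{equation}
Comparing (\ref{upper}) with (\ref{lower}) gives $kg<(\Gamma-g)Y$. But by (\ref{crude}) and (\ref{small}),
\[
(\Gamma-g)Y\le(s-1)g\cdot2k\chi\le kg.
\]
This contradiction shows $\theta\ge1$, which proves (\ref{goal}).
\end{proof}

\begin{remark}
The games in (II) approach the infimum (\ref{main}) as $\delta\to0$, and then $\lambda^*\to0$. Small payoffs account for a factor of at most $2$, however. With $\delta=1$ the payoffs are $0$ or $1$, we have $\lambda^*\ge1/(T+1)$, and the best choice of $s$ gives $\lambda_\eps\le(1+1/s)\gamma_T(\eps)\lambda^*$.
\end{remark}

\begin{remark}
The threshold $(1-1/T)^{T-1}$ decreases from $1/2$ to $1/\mathrm e$ as $T$ grows. For fixed $\eps<1/\mathrm e$, the function $\ln\phi(s)$ has its real minimum at $s=(T-1)/\ln(1/\eps)$, and its second derivative near that point is $O(1/T)$. Hence, as $T\to\infty$,
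\[
\gamma_T(\eps)=(1+o(1))\;\eps^T\Big(\frac{\mathrm e\,\ln(1/\eps)}{T-1}\Big)^{T-1}.
\]
\end{remark}

\begin{remark}\label{remQ}
For any $T$ and any lottery $Q$, some $\eps$-NE pays each player $t$ at least $\gamma'\widehat A_t[Q]$, where $\gamma'=(1+\chi)^{-T}\gamma_T(\eps)$ and $\chi=\gamma_T(\eps)/\eps\le(T-1)^{1-T}$. To see this, take the same fixed point with $b_t=\gamma'\widehat A_t[Q]$, $w^0=\gamma'Q$ and $L(w)=|w|$. Then $|w|\le\gamma'$, and each $t\in S$ has $\mu_t\ge\eps/(\eps+b_t)\ge1/(1+\chi)$. If $w\ne0$, it follows that $\rho^T\le s^{T-1}\gamma'\le\eps^k(1+\chi)^{-T}\le\pi$. So (\ref{goal}) holds again.
\end{remark}

\section*{Final Remarks}

For games with payoffs in $[0,1]$, formula (\ref{main}) gives the largest share of $\lambda^*$ that any method can promise to all players together with regret $\eps$. For two players, the payoff guarantee and running time of TMR can be kept while the regret is brought down to $1/2$. Below $1/2$ the worst-case guarantee falls in proportion to the regret.

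Two questions remain open. First, for $T\ge3$ we have proved the exact constant only for the common target $\lambda^*$. For an arbitrary lottery, Remark \ref{remQ} loses the factor $(1+\chi)^{-T}$, which tends to $1$ as $T$ grows. We do not know whether this factor can be removed, as it can for $T=2$. Second, apart from Theorem \ref{thmalg}, our existence proofs give no efficient algorithm. In particular, we do not know whether, for some fixed $\eps<1/2$, a bimatrix $\eps$-NE paying both players at least $\eps\lambda^*$ is computable in polynomial time.

\end{document}
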